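# The limits of a CSP account of Event-B refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneider, Treharne and Wehrheim showed that the two ends of an Event-B refinement chain are related by a CSP refinement. We ask how far this conclusion can be strengthened, for finite alphabets and without merging of events. Call a CSP account *exact* if it holds of two machines precisely when they have the same failures and infinite traces as the ends of some chain. For the basic proof obligations, we prove that the existing account is exact if no anticipated events are left or if the machines are finite-state. We then consider three features: (a) anticipated events in the last machine, (b) the relative deadlock-freedom obligation, and (c) infinite state spaces. With at most one of them, an exact account can be given by finitely many refinement assertions between priority-free contexts with finite control. With any two this is in general impossible, even if the contexts run any fixed number of copies of the machines, restart them, and assume fairness. The lower bound for finite-state machines is unconditional and rests on a lower bound for monotone circuit depth.

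## 1 Introduction

An Event-B development [2] is a chain of machines, each tied to its predecessor by proof obligations on states. Along the chain, events may be split and new events may appear. A new event is either shown to be convergent at once, or is marked as anticipated so that this proof can be postponed.

Schneider, Treharne and Wehrheim [16, 17] explained what these obligations mean for behaviour, using the CSP semantics of Morgan [10] and Butler [4]. Once all new events are convergent, hiding them and undoing the splitting turns the last machine into a traces-divergences-infinite-traces refinement of the first. While anticipated events remain, a weaker statement holds. These are soundness results. They leave open whether more can be concluded, in particular about failures.

There is a strongest possible conclusion, namely that the two processes *are* the semantics of the ends of some chain. We call such a pair *realisable*. Every statement about the CSP semantics that holds for all chains follows from realisability. The aim of this paper is to determine when realisability can itself be stated as CSP refinement. The outcome is as follows.

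| | Basic obligations | With deadlock-freedom |
|---|---|---|
| No anticipated events left, finite-state | [16] is exact | an exact check exists |
| No anticipated events left, arbitrary | [16] is exact | no exact check |
| Anticipated events left, finite-state | [16] is exact | no exact finite-control check |
| Anticipated events left, arbitrary | no exact check | no exact check |

A *check* is a finite conjunction of assertions $F(P,Q)\sqsubseteq G(P,Q)$, where the contexts $F$ and $G$ run boundedly many copies of the machines at a time. Each negative entry is witnessed by a fixed alphabet of at most four events. The main one concerns finite-state machines: there an exact check with finite control would yield monotone circuits shallower than Raz and McKenzie [12] allow.

Our question runs opposite to that of Dunne and Conroy [5], who adapt B's obligations to given CSP refinements, and of Stock, Leuschel and Mashkoor [18], who check failures-divergences refinement of Event-B machines directly. It is closer to studies of what refinement checks can express [8, 11, 14].

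Section 2 recalls CSP and Event-B, and Section 3 defines realisability and checks. Section 4 constructs the exact accounts. Section 5 proves the lower bounds and assembles the classification. Section 6 discusses related work and open cases.

## 2 Background

### 2.1 CSP

In the failures-divergences-infinite-traces model [13], a process is given by its traces, failures, divergences and infinite traces. A failure $(t,X)$ records that the process can perform $t$ and then stably refuse every event in $X$. After a divergence every observation is deemed possible. We write $P\sqsubseteq_{FDI}Q$ if each of the four sets for $Q$ is included in that for $P$, and $P\equiv Q$ if they coincide. The relation $\sqsubseteq_{TDI}$ ignores failures.

All alphabets are finite, and concatenation is written as juxtaposition. We often use the following consequence of König's lemma. If each trace of a transition system without internal actions leads to only finitely many states, then its infinite traces are the sequences all of whose prefixes are traces.

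### 2.2 Event-B

We identify a machine with its labelled transition system, which has a nonempty set of initial states and no internal actions. Events are feasible, so an event is enabled exactly when it has a transition. We write $en(w)$ for the events enabled in state $w$, and call $w$ *deadlocked* if there are none. A machine has no divergences. It has the failure $(t,X)$ if $t$ leads to some $w$ with $en(w)\cap X=\emptyset$.

A step $M\preccurlyeq M'$ comes with a partial surjection $f$ from the events of $M'$ to those of $M$, a linking invariant $J$, and a variant $V$ with values in $\mathbb N$. Events outside the domain of $f$ are *new*. New events and refinements of anticipated events have status anticipated or convergent, and no other event has a status. The four obligations used in [16], which we call *basic*, amount to the following.

- Every initial state of $M'$ is linked to an initial state of $M$.
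- Let $J(v,w)$ and $w\xrightarrow{e}w'$. If $e$ is new, then $J(v,w')$. Otherwise $v\xrightarrow{f(e)}v'$ for some $v'$ with $J(v',w')$.
- On such a transition, $V(w')<V(w)$ if $e$ is convergent, and $V(w')\le V(w)$ if $e$ is anticipated.

The optional obligation of relative deadlock-freedom [2] is:

- **DLF.** If $J(v,w)$ and $w$ is deadlocked, then $v$ is deadlocked.

In a *chain* $M_0\preccurlyeq\dots\preccurlyeq M_n$, no event of $M_0$ has a status. The *signature* of the chain consists of the alphabets $\Sigma_0$ of $M_0$ and $\Sigma$ of $M_n$, the composite partial surjection $f$, and the set $A$ of events anticipated in $M_n$. We put
$$R=\operatorname{dom}f,\qquad N=\Sigma\setminus R,\qquad C=N\setminus A,$$
and note that $A\subseteq N$. For a finite or infinite sequence $u$ over $\Sigma$, we obtain $\bar u$ by deleting the events of $N$ and applying $f$.

**Theorem 2.1** ([16], Lemma 5.1, Theorem 5.2 and line (2)). *The ends $P=M_0$ and $Q=M_n$ of a chain satisfy:*

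- **(S1)** $f^{-1}(P)\mathbin{|||}RUN_N\sqsubseteq_{TDI}Q$. *That is, for each finite or infinite trace $u$ of $Q$, the sequence $\bar u$ is a finite or infinite trace of $P$.*
- **(S2)** $Q\ \mathbf{sat}\ CA(C,R)$. *That is, each infinite trace of $Q$ with infinitely many events from $C$ has infinitely many from $R$.*

For $A=\emptyset$, the two conditions together say that $P\sqsubseteq_{TDI}f(Q\setminus N)$, which is Theorem 5.7 of [16].

We also need some facts about states. Say that $v$ and $w$ are *matched after $t$* if $t$ leads to $w$ in $M_n$, $\bar t$ leads to $v$ in $M_0$, and the composition of the linking invariants relates $v$ to $w$.

**Lemma 2.2.** *In a chain, every state $w$ of $M_n$ reached by $t$ is matched after $t$ with some $v$. For any such $v$:*

1. *If $w\xrightarrow{e}w'$ with $e\in N$, then $v$ and $w'$ are matched after $te$.*
2. *If $w$ enables an event of $R$, then $v$ is not deadlocked. Under DLF, if $w$ is deadlocked, then so is $v$.*
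3. *Under DLF, paths of $N$-events from $w$ cannot lead both to a deadlocked state and to a state enabling an event of $R$.*
4. *If $C=\{c\}$, then the number of occurrences of $c$ on paths of $N$-events from $w$ is bounded.*

**Proof:** Simulate each transition of $M_n$ up the chain. If its event becomes new at some step, all earlier machines keep their states. This gives the first claim, (1), and the first half of (2). The second half is DLF applied $n$ times, and (3) follows from (1) and (2).

For (4), the status rules imply that $c$ descends from a convergent event of some $M_i$. An event of $A$ has either an anticipated ancestor in $M_i$ or none. Hence the variant of $M_i$ never rises along the simulated path, and it falls at each $c$. □

## 3 Exact accounts

### 3.1 Realisable pairs

**Definition 3.1.** Fix a signature. A pair $(P,Q)$ of machines is *realisable* if some chain with this signature has $M_0\equiv P$ and $M_n\equiv Q$. It is *DLF-realisable* if, moreover, every step of the chain can be taken to satisfy DLF.

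Realisability can be more demanding than one might expect. Let $n$ be a new event, and put
$$P_\ast=(a\to STOP)\sqcap STOP,\qquad Q=(a\to STOP)\mathbin{\Box}(n\to STOP).$$
Then $Q\setminus\{n\}\equiv P_\ast$, so even failures refinement holds. Yet the pair is not DLF-realisable, because every initial state of a machine equivalent to $Q$ violates Lemma 2.2(3).

We use $P_\ast$ again in Section 5. As a machine it has two states, $\mathsf{live}$ and $\mathsf{dead}$, both initial, and the single transition $\mathsf{live}\xrightarrow{a}\mathsf{dead}$.

### 3.2 Refinement checks

We describe contexts operationally, after the supercombinators of the FDR model checker [15].

**Definition 3.2.** A *context* $F$ has a finite alphabet and finitely many *slots* $1,\dots,k$, each holding a copy of a specified argument, $P$ or $Q$. It also has a set of control states, some of them initial, a set of rules, and a fairness condition.

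A *rule* $(s,e_1,\dots,e_k,x,I,s')$ gives for each slot an event $e_i$ or a blank. It is enabled in control state $s$ if each non-blank $e_i$ is enabled in slot $i$. When it fires, those slots perform their events, and the context performs $x$, which is an event or the internal action $\tau$. The slots in $I$ then receive fresh copies, and control passes to $s'$.

The *fairness condition* is any set of infinite rule sequences in which membership is unaffected by finite prefixes. The process $F(P,Q)$ has the usual CSP observations of this transition system, with only fair runs counted towards divergences and infinite traces.

A *check* is a finite conjunction of assertions $F(P,Q)\sqsubseteq_{FDI}G(P,Q)$. It has *finite control* if all its contexts have finitely many control states. It is *exact* on a class of machines if it holds of precisely the realisable pairs in that class, or the DLF-realisable pairs when DLF is in force. A check may depend on the signature, but not on the machines.

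Finite control suffices for terms built from $P$, $Q$ and finite-state processes by prefixing, choice, parallel composition, hiding, renaming and interrupt. Priority is not covered, since it does not respect $\equiv$. Unless stated otherwise, all runs of the contexts that we construct are fair.

**Lemma 3.3.** *Fix a context $F$ with $k$ slots, and fix the finite and infinite traces of its arguments.*

1. *The traces, divergences and infinite traces of $F(P,Q)$ are thereby determined.*
2. *For each $z=(u,X)$ there is a set $T_F(z)$ of $k$-tuples, also thereby determined, such that $z$ is a failure of $F(P,Q)$ if and only if some tuple in $T_F(z)$ consists of failures of the respective arguments.*

**Proof:** The copies are independent. So a path of rules from an initial control state can be executed exactly when it asks each copy for one of its finite or infinite traces. This proves (1).

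If $u$ is a divergence, let $T_F(z)$ contain the tuple with all entries $(\langle\rangle,\emptyset)$. Otherwise, say that $Y_1,\dots,Y_k$ *block* $X$ at $s$ if every rule from $s$ labelled in $X\cup\{\tau\}$ has $e_i\in Y_i$ for some $i$. Take each executable finite path with trace $u$, and each choice of sets blocking $X$ at its last control state. Put $((t_1,Y_1),\dots,(t_k,Y_k))$ into $T_F(z)$, where $t_i$ is the trace of the current copy in slot $i$. □

Both conditions of Theorem 2.1 are finite-control checks. For (S1), give the left-hand side a $\tau$-rule into a control state without rules, so that it may refuse anything. For (S2), take as left-hand side a context without slots which may perform any event or silently stop, and whose fair runs are those satisfying $CA(C,R)$.

## 4 Where an exact account exists

### 4.1 The basic obligations

The constructions here use history and prophecy, in the manner of the completeness proofs in [1, 9].

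For a finite-state machine $P$, let $\widehat P$ be $P$ together with the following additional states:

- $(s,\mathsf{live})$ for each trace $s$ of $P$;
- $(s,\mathsf{dead})$ for each failure $(s,\Sigma_0)$ of $P$.

They are initial when $s=\langle\rangle$. The additional transitions are $(s,\mathsf{live})\xrightarrow{e}(se,\gamma)$, whenever the target exists. The new part has only traces and failures of $P$, and by König's lemma only infinite traces of $P$. Thus $\widehat P\equiv P$.

**Theorem 4.1.** *Suppose that $P$ and $Q$ are finite-state, or that $A=\emptyset$. Then $(P,Q)$ is realisable if and only if (S1) and (S2) hold. One refinement step suffices.*

**Proof:** Necessity is Theorem 2.1. Assume (S1) and (S2).

*Finite-state machines.* Take $M_0=\widehat P$, and let $M_1$ be the reachable part of $Q$. Link $(\bar t,\mathsf{live})$ to every state reached by $t$. This is a simulation by (S1). By (S2), no cycle of $N$-events contains an event of $C$. The largest number of $C$-events on a path of $N$-events from $w$ is therefore finite, and it serves as $V(w)$.

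*No anticipated events.* Now every infinite trace of $Q$ has infinitely many $R$-events. We decompose $Q$ into deterministic implementations, as is familiar from [13]. A *resolution* is a map $\theta$ from a nonempty prefix-closed set $D_\theta\subseteq\Sigma^*$ to states of $Q$, such that $\theta(\langle\rangle)$ is initial and, for $t\in D_\theta$,
$$te\in D_\theta\iff e\in en(\theta(t)),\qquad\text{and in that case }\theta(t)\xrightarrow{e}\theta(te).$$
Every finite or infinite run of $Q$ lies in some resolution.

Let $M_1$ have states $(\theta,t)$ for $t\in D_\theta$, initial when $t=\langle\rangle$, and transitions $(\theta,t)\xrightarrow{e}(\theta,te)$. Its runs map onto those of $Q$ with the same enabled sets, so $M_1\equiv Q$. Let $V(\theta,t)$ be the greatest length of a word $y\in N^*$ with $ty\in D_\theta$. This is finite by König's lemma, and every new event decreases it.

Let $M_0$ be $P$ together with states $(\theta,s)$ for $s\in\{\bar t:t\in D_\theta\}$, initial when $s=\langle\rangle$. From $(\theta,s)$, the event $e$ leads to $(\theta,se)$ if this state exists, and to every state of $P$ reached by $se$. Linking $(\theta,\bar t)$ to $(\theta,t)$ gives $M_0\preccurlyeq M_1$.

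It remains to show $M_0\equiv P$. By (S1), $s$ is a trace of $P$, and $(\theta,s)$ enables exactly the events that $P$ can perform after $s$. So no traces or failures have been added. An infinite run that enters $P$ yields an infinite trace of $P$.

Suppose an infinite run with trace $u$ stays among the states $(\theta,s)$. The tree of those $t\in D_\theta$ for which $\bar t$ is a prefix of $u$ is infinite, so it has an infinite branch $u'$. This is an infinite trace of $Q$ and has infinitely many $R$-events. Hence $\overline{u'}=u$, and (S1) shows that $u$ is an infinite trace of $P$. □

In these two cases, then, nothing can be added to the conclusions of [16], not even about failures.

### 4.2 Deadlock-freedom

Under DLF, Lemma 2.2(3) forces the concrete machine to commit itself before its new events run: either it will not offer an old event, or it will not deadlock first. We now express these two commitments through failures.

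Let $H_{\mathsf{dead}}$ contain those $t$ for which $(ty,\Sigma)$ is a failure of $Q$ for some $y\in N^*$. Let $H_{\mathsf{live}}$ contain those $t$ for which $ty$ is a trace of $Q$ for some $y\in N^*R$. For $\gamma\in\{\mathsf{live},\mathsf{dead}\}$ and $E\subseteq\Sigma$, call $(t,\gamma,E)$ an *option* if:

- $(t,\Sigma\setminus E)$ is a failure of $Q$;
- $te$ is a trace of $Q$ for $e\in E\cap R$, and $te\in H_\gamma$ for $e\in E\cap N$;
- $E\subseteq N$ if $\gamma=\mathsf{dead}$, and $E\ne\emptyset$ if $\gamma=\mathsf{live}$.

These clauses imply $t\in H_\gamma$.

**Lemma 4.2.** *Let $A=\emptyset$, and let $P,Q$ be finite-state. Then $(P,Q)$ is DLF-realisable if and only if (S1), (S2) and the following hold.*

- **(D1)** *If $t\in H_{\mathsf{dead}}$, then $(\bar t,\Sigma_0)$ is a failure of $P$.*
- **(D2)** *If $t\in H_\gamma$, then there is an option $(t,\gamma,E)$.*
- **(D3)** *If $(t,X)$ is a failure of $Q$, then there is an option $(t,\gamma,E)$ with $E\cap X=\emptyset$.*

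**Proof:** *Necessity.* Take a realising chain, and let $v,w$ be matched after $t$. Give $v$ the type $\gamma=\mathsf{dead}$ if it is deadlocked, and $\gamma=\mathsf{live}$ otherwise.

By (S2), new events lead from $w$ to a state that enables no new event. By Lemma 2.2(1, 2), that state is deadlocked if $\gamma=\mathsf{dead}$, and enables an event of $R$ otherwise. So $t\in H_\gamma$. Applying this to the $N$-successors of $w$, and Lemma 2.2(2) to $w$ itself, shows that $(t,\gamma,en(w))$ is an option. This gives (D3).

Next let $t\in H_\gamma$. Choose for $w$ the state reached after $t$ on a run witnessing this. By Lemma 2.2(1, 2), any matching $v$ has type $\gamma$. This gives (D1) and (D2).

*Sufficiency.* The states of $M_1$ are the options, initial when $t=\langle\rangle$. There is a transition $(t,\gamma,E)\xrightarrow{e}(te,\gamma',E')$ whenever $e\in E$, provided that $\gamma'=\gamma$ if $e\in N$. By (D2) and (D3), an initial state exists and $(t,\gamma,E)$ enables exactly $E$.

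Every option is reachable, by induction on its trace. Given $(te,\gamma',E')$, put $\gamma=\gamma'$ if $e\in N$, and $\gamma=\mathsf{live}$ otherwise. Then $t\in H_\gamma$, so (D2) supplies an option $(t,\gamma,E)$. The triple $(t,\gamma,E\cup\{e\})$ is again an option, and is a predecessor of the given one.

By (D3), $M_1$ therefore has the same traces and failures as $Q$. By König's lemma it has the same infinite traces.

Take $M_0=\widehat P$ and link $(\bar t,\gamma)$ to $(t,\gamma,E)$. The abstract state exists by (S1) and (D1). Only live options enable $R$-events, so this is a simulation. Only dead options are deadlocked, so DLF holds. As the variant, take the greatest length of a word $y\in N^*$ such that $ty$ is a trace of $Q$. It is finite because $Q$ has no reachable cycle of new events. □

The witnesses here, and in the first case of Theorem 4.1, become finite-state if each trace is replaced by the set of states it reaches.

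**Theorem 4.3.** *For each signature with $A=\emptyset$, some finite-control check is exact for DLF-realisability of finite-state machines.*

**Proof:** We express (D1)–(D3), and may assume (S2) in doing so. An *atom* is a statement about $t\in\Sigma^*$ of one of two forms:

- $(\bar t,Y)$ is a failure of $P$;
- $(ty,Y)$ is a failure of $Q$ for some $y\in\mathcal L$, where $\mathcal L$ is one of $\{\langle\rangle\}$, $\{e\}$, $N^*$, $eN^*$, $N^*R$, $eN^*R$.

There are finitely many choices of $\gamma$, $E$ and $X$. So (D1)–(D3) are finitely many statements $\forall t.\,\varphi(t)\Rightarrow\psi(t)$, in which $\varphi$ and $\psi$ are disjunctions of conjunctions of atoms.

We build a context $F_\varphi$ with one extra event $ping$. It has an initial control state $chaos$, with a loop on every event. From $chaos$, a $\tau$-rule leads to a state whose only rule is a $ping$ back to $chaos$.

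For each conjunction in $\varphi$ there is a further branch, with its own initial state and one slot per atom. The branch works in three stages.

1. It performs any $t$ visibly, feeding $t$ to its copies of $Q$ and $\bar t$ to its copies of $P$.
2. It silently runs each copy of $Q$ along a word of that atom's language $\mathcal L$.
3. It enters a test state. This has one rule for each slot of the branch and each event in that atom's set $Y$. The rule asks that slot for that event, is labelled $ping$, and leads to $chaos$.

Every other control state of the branch has a $ping$-rule to $chaos$ involving no slot.

By (S2), $F_\varphi(P,Q)$ does not diverge. It has all finite and infinite traces, and all failures $(u,X)$ with $ping\notin X$. If $ping\in X$, it has the failure $(u,X)$ exactly when $u\in\Sigma^*$ and $\varphi(u)$ holds. Hence $F_\psi(P,Q)\sqsubseteq_{FDI}F_\varphi(P,Q)$ expresses the implication. □

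## 5 Where no exact account exists

Each lower bound uses a family of machines that differ only in their failures. Throughout, $\Sigma_0=R=\{a\}$ and the abstract machine is $P_\ast$.

### 5.1 Infinite-state machines

The *stem* of a trace is its longest prefix in $\{0,1\}^*$. For $\pi\in\{0,1\}^\omega$, let $B_\pi$ be the set of nonempty finite prefixes of $\pi$. The next lemma limits what a check can detect, even with infinite control.

**Lemma 5.1.** *Let $Q_B$, for $B\subseteq\{0,1\}^+$, be machines with the same finite and infinite traces, such that*
$$failures(Q_B)=failures(Q_\emptyset)\setminus\bigcup_{b\in B}K_b,$$
*where, for each word $t$ and bit $e$, the trace of every pair in $K_{te}$ has stem $t$. If a check holds of $(P_\ast,Q_B)$ for all finite $B$, then it holds of $(P_\ast,Q_{B_\pi})$ for all but countably many $\pi$.*

**Proof:** Suppose it fails for uncountably many $\pi$. It holds for $B=\emptyset$, so by Lemma 3.3 each violation consists of an assertion $F\sqsubseteq_{FDI}G$, a failure $z$ of the right side that the left side lacks, and a tuple $g\in T_G(z)$ of failures witnessing $z$. There are only countably many such data. So distinct $\pi_0,\dots,\pi_k$ share the same data, where $k$ is the number of slots of $F$.

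Choose $L$ so that their prefixes of length $L$ are distinct. Let $B$ be the finite set of their nonempty prefixes of length at most $L$. Since $B\subseteq\bigcup_jB_{\pi_j}$, the tuple $g$ still witnesses $z$ in $G(P_\ast,Q_B)$. The check holds for $B$, so some tuple in $T_F(z)$ consists of failures of $P_\ast$ and $Q_B$.

This tuple fails for every $B_{\pi_j}$. Thus for each $j$, one of its $Q$-entries lies in $K_b$ for some $b\in B_{\pi_j}$. Two values of $j$ use the same entry. Its stem is a common prefix of the two sequences, and so is shorter than $L$. Then $b\in B$, and the entry is not a failure of $Q_B$, a contradiction. □

We first apply this to deadlock-freedom.

**Theorem 5.2.** *Let $N=\{0,1\}$ and $A=\emptyset$. No check is exact for DLF-realisability of countable machines.*

**Proof:** The states of $Q_B$ are $\mathsf{stop}$ and the triples $(t,m,E)$ with $t\in\{0,1\}^*$, $m\in\mathbb N$ and $E\subseteq\Sigma$, subject to
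$$m=0\Rightarrow E\subseteq\{a\},\qquad te\in B\Rightarrow E\cap\{e,a\}\ne\emptyset.$$
Triples with $t=\langle\rangle$ are initial. If $a\in E$, then $a$ leads to $\mathsf{stop}$. A bit $e\in E$ leads to every state $(te,m-1,E')$.

The traces are the prefixes of words in $\{0,1\}^*a$, and there are no infinite traces. Lemma 5.1 applies with $K_{te}=\{(t,Y):\{e,a\}\subseteq Y\}$. It thus suffices to show that finite sets $B$ give DLF-realisable pairs and that the sets $B_\pi$ do not.

Let the words of $B$ have length at most $L$. Let $M_1$ be the disjoint union of two restrictions of $Q_B$. The *live part* keeps $\mathsf{stop}$ and the triples with $E\ne\emptyset$. The *dead part* keeps the triples with $a\notin E$ and $|t|+m\ge L$.

No state loses an enabled event. In the live part, $E'=\{a\}$ is always available. In the dead part we can take $E'=\{0,1\}$ if $m>1$, and $E'=\emptyset$ if $m=1$. The dead part has the failures $(t,\Sigma)$ of $Q_B$ with $t\in\{0,1\}^*$, and the live part has all the others. So $M_1\equiv Q_B$.

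Link the triples of the live part to $\mathsf{live}$, and all other states to $\mathsf{dead}$. With variant $m$, this gives $P_\ast\preccurlyeq M_1$ with DLF.

Now suppose a chain with DLF realises $(P_\ast,Q_{B_\pi})$. If $e$ is the bit with which $\pi$ does not begin, then $(\langle e\rangle,\Sigma)$ is a failure. So some initial state $w$ of $M_n$ has a deadlocked $e$-successor. By Lemma 2.2(3), no state reached from $w$ by new events enables $a$. But after a prefix of $\pi$, the machine cannot refuse both $a$ and the next bit of $\pi$. Hence $\pi$ is an infinite trace, a contradiction. □

With anticipated events, the basic obligations already have this effect.

**Theorem 5.3.** *Let $A=\{0,1\}$ and $C=\{c\}$. No check is exact for realisability of countable machines, with or without DLF.*

**Proof:** The states of $Q_B$ are the numbers $m\in\mathbb N$ and the pairs $(t,E)$ with $t\in\{0,1\}^*$ and $E\subseteq\{0,1,c\}$, where $\{e,c\}\subseteq E$ whenever $te\in B$. Pairs with $t=\langle\rangle$ are initial. A bit $e\in E$ leads to every $(te,E')$. If $c\in E$, then $c$ leads to every $m$, except that $m\ge|t|$ is required if $t0\in B$ or $t1\in B$. Finally, $m+1\xrightarrow{c}m$.

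The traces are $\{0,1\}^*c^*$ and the infinite traces are $\{0,1\}^\omega$. Lemma 5.1 applies with
$$K_{te}=\{(t,Y):e\in Y\}\cup\{(tc^j,Y):0\le j\le|t|,\ c\in Y\}.$$

Let the words of $B$ have length at most $L$. Obtain $M_1$ by choosing a number $d\ge L$ at initialisation and requiring $m\le d$ at the first $c$. No event becomes disabled, and every run of $Q_B$ survives for some $d$. So $M_1\equiv Q_B$. Link all states to $\mathsf{dead}$, and use the variant $d+1$ before the first $c$ and $m$ afterwards. All obligations hold, including DLF.

On the other hand, take any initial state of a machine equivalent to $Q_{B_\pi}$. For every $j$, the missing failures ensure that from this state it can follow $\pi$ for $j$ steps and then perform $c^{j+1}$. By Lemma 2.2(4), no chain with this signature ends in such a machine. □

### 5.2 Finite-state machines

We now take $N=A=\{0,1\}$ and impose DLF. Condition (S2) is vacuous for this signature. There are only countably many finite-state machines, so a different argument is needed.

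Let $U=\{0,1\}^\ell$ and $B\subseteq U^3$. The *generated* elements form the least set that contains $0^\ell$, and contains $p$ whenever it contains $q$ and $r$ with $(p,q,r)\in B$. Let $GEN_\ell(B)$ be true if $1^\ell$ is generated. This is a monotone Boolean function, with one input for each triple.

**Theorem 5.4** (Raz and McKenzie [12, §3]; see also [6]). *There is $\varepsilon>0$ such that every circuit of binary AND and OR gates computing $GEN_\ell$ has depth $\Omega(2^{\varepsilon\ell})$.*

We encode $B$ in a machine by means of a *referee*. A *position* of the referee consists of a mode in $\{0,\dots,5\ell\}\cup\{\mathsf{root},\mathsf{free},\mathsf{stop}\}$ and a register $\rho=(p,q,r,\beta)\in U^3\times\{0,1\}$. It starts in mode $\mathsf{root}$ with register $(1^\ell,0^\ell,0^\ell,1)$, and moves as follows.

- **Root.** Event $0$ leads to mode $0$, and event $1$ to $\mathsf{stop}$.
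- **Writing, $0\le j<2\ell$.** The next bit is written into place $j+1$ of $qr$, and the mode becomes $j+1$. If $j=2\ell-1$, the flag $\beta$ is then set. It may always be set to $1$. It may instead be set to $0$ if $(p,q,r)\notin B$.
- **Repeating, $2\ell\le j<5\ell$.** The next bit is compared with place $j-2\ell+1$ of $pqr$. If $j=5\ell-1$, the referee also tests that $\beta=1$. On success the mode becomes $j+1$, and otherwise $\mathsf{free}$.
- **Choosing, $j=5\ell$.** Event $0$ sets $p:=q$, and event $1$ sets $p:=r$. The mode becomes $0$.
- **Free.** Both bits leave the position unchanged.

In every mode except $\mathsf{root}$ and $\mathsf{stop}$, event $a$ leads to $\mathsf{stop}$. Each position also has a set of permitted *offers*.

| Position | Offers $E\subseteq\Sigma$ |
|---|---|
| mode $\mathsf{root}$ | $\{0\}$ and $\{0,1\}$ |
| mode $\mathsf{stop}$ | $\emptyset$ |
| mode $0$ with $p=0^\ell$ | $\Sigma$ |
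| any other position of mode $j<5\ell$ | all $E\supseteq\{0,1\}$ |
| mode $5\ell$ or $\mathsf{free}$ | all $E$ that meet $\{0,1\}$ |

A state of the finite machine $Q_B$ is a position with one of its offers. It is initial if the position is the starting one. The machine performs any event in the offer, makes a corresponding move of the referee, and picks a new offer.

Say that $(t,Y)$ is a *failure from* a position if the referee can move from there along $t$ to a position with an offer disjoint from $Y$. Every position can offer all the events on which it has a move. So the failures of $Q_B$ are the failures from the starting position. The finite and infinite words along which the referee can move depend only on its mode, and not on $\rho$ or $B$.

**Lemma 5.5.** *$(P_\ast,Q_B)$ is DLF-realisable if and only if $GEN_\ell(B)$ is false.*

**Proof:** Suppose $1^\ell$ is generated and a realising chain exists. Since $(\langle1\rangle,\Sigma)$ is a failure, Lemma 2.2(3) gives an initial state $w$ of $M_n$ from which new events never lead to a state enabling $a$. This state cannot refuse $0$. After $0$, the referee's position is uniquely determined, has mode $0$, and has $p$ generated. We extend the run from $w$ so as to keep these three properties.

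If $p\ne0^\ell$, choose $(p,q,r)\in B$ with $q$ and $r$ generated at an earlier stage than $p$. Along the word $qr\,pqr$ the referee has only one run, and before each letter neither bit can be refused. So $M_n$ can continue with this word. It then cannot refuse both bits, and either bit replaces $p$ by an element generated earlier. Eventually $p=0^\ell$, where $a$ cannot be refused. This is a contradiction.

Suppose instead that $1^\ell$ is not generated. Let $M_1$ be the disjoint union of two restrictions of $Q_B$. The *live part* starts with offer $\{0\}$ and is otherwise unrestricted. The *dead part* starts with offer $\{0,1\}$, never offers $a$, and sets $\beta=0$ whenever it may. In mode $5\ell$ it offers just one bit, which selects an element that is not generated.

These choices are always available, because $p$ is never generated in the dead part. Indeed, on reaching mode $5\ell$ we have $\beta=1$ and hence $(p,q,r)\in B$, so one of $q,r$ is not generated.

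Both parts keep the enabled sets of $Q_B$. The dead part supplies the observations with trace $\langle1\rangle$, and the live part all others. So $M_1\equiv Q_B$. Link the states of the live part outside mode $\mathsf{stop}$ to $\mathsf{live}$, and all other states to $\mathsf{dead}$. With a constant variant, this gives $P_\ast\preccurlyeq M_1$ with DLF. □

Triples are repeated so that membership in $B$ becomes observable only after the trace has spelt the triple out. This makes failures depend on the register in a very simple way. By a *subcube* we mean the empty set, or a set of registers obtained by fixing some bits.

**Lemma 5.6.** *Fix $B$, a mode $j$, and a pair $(t,Y)$. The registers $\rho$ for which $(t,Y)$ is not a failure from $(j,\rho)$ form a subcube.*

**Proof:** If $j$ is $\mathsf{free}$ or $\mathsf{stop}$, or if $t$ contains $a$, the register is irrelevant. For $\mathsf{root}$, either it is irrelevant or the first event reduces the claim to mode $0$. So let $j$ be a number and $t\in\{0,1\}^*$. The register is again irrelevant if $Y=\emptyset$ or $Y\supseteq\{0,1\}$.

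Every other $Y$ can be refused in mode $\mathsf{free}$. Hence $(t,Y)$ is not a failure exactly when no run along $t$ enters that mode and the final position cannot refuse $Y$. As long as $\mathsf{free}$ is avoided, the modes are determined by $j$. Each bit of $pqr$ is then a bit of $\rho$ or of $t$, at a place determined by $j$ and $t$. We obtain a conjunction of the following conditions.

- Each comparison succeeds. This fixes a bit of $\rho$ or does not involve $\rho$.
- A test of the original flag succeeds. This fixes a bit of $\rho$.
- A test of a flag set during $t$ succeeds in all runs, which means that the triple concerned lies in $B$. Given that the $3\ell$ comparisons after the setting succeed, this triple is a specified factor of $t$. So the condition does not involve $\rho$.
- The final position cannot refuse $Y$. This is determined by the mode, or says that $p=0^\ell$, which is a conjunction of conditions on single bits.

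Such a conjunction defines a subcube. □

Now fix a finite-control context $F$. Its copies of $P_\ast$ can be absorbed into the control, so assume that all its $k\ge1$ slots hold $Q_B$, and write $F(Q_B)$. Constants in $O(\cdot)$ may depend on the contexts, but not on $\ell$ or $B$.

We describe the failures of $F(Q_B)$ by an automaton $\mathrm{Aut}_F(B)$. A *configuration* is a control state with $k$ referee positions. It is initial if the control state is initial and all positions are the starting one. A *transition* is a rule together with referee moves for its events, after which restarted slots return to the starting position. It carries the label of the rule. Only setting a flag to $0$ depends on $B$, so:

> $(\ast)$ Each potential transition has an associated set of at most $k$ triples, and is absent exactly when one of them lies in $B$.

A configuration *refuses* $X$ if offers can be chosen at its positions that enable no rule labelled in $X\cup\{\tau\}$. It is *divergent* if a fair infinite $\tau$-path starts there. Neither property depends on $B$.

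The pair $(u,X)$ is *accepted* from a configuration if a path with trace $u$ leads to one that refuses $X$, or a path whose trace is a prefix of $u$ leads to a divergent one. The failures of $F(Q_B)$ are the pairs accepted from some initial configuration.

The subset construction would give doubly exponentially many sets in $\ell$. Far fewer are needed. A *section* of a set of configurations is obtained by fixing the control state and the $k$ modes, and is a subset of $\mathbb F_2^{k(3\ell+1)}$. Call the set *simple* if each section is the common zero set of some polynomials of degree at most $k$.

**Lemma 5.7.** *There are at most $2^{\ell^{O(1)}}$ simple sets. For every $B$ and $(u,X)$, the configurations from which $(u,X)$ is not accepted form a simple set.*

**Proof:** The polynomials of degree at most $k$ form a space of dimension $d=\ell^{O(1)}$. A common zero set depends only on the span of its polynomials, so there are at most $2^{d^2}$ of them. There are $O(\ell^k)$ sections. This gives the bound.

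For the second claim, fix the control state and the modes. They determine which rule sequences can be followed. So acceptance through divergence does not depend on the registers, and if it occurs the section is empty.

Otherwise we argue as in Lemma 3.3. The pair is accepted exactly when, for some path of rules with trace $u$ and some blocking sets, every copy has the failure demanded of it. Here a copy that is discarded is asked to refuse $\emptyset$. The demands on copies started along the way do not involve the given registers $\rho_1,\dots,\rho_k$. By Lemma 5.6, the section is therefore an intersection of sets of the form
$$\{(\rho_1,\dots,\rho_k):\rho_i\in\Lambda_i\text{ for some }i\},$$
with subcubes $\Lambda_1,\dots,\Lambda_k$.

Such a set is the common zero set of all products $\lambda_1(\rho_1)\cdots\lambda_k(\rho_k)$ in which $\lambda_i$ is an affine function vanishing on $\Lambda_i$. These products have degree at most $k$. □

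We can now turn a check into a shallow circuit.

**Theorem 5.8.** *Let $N=A=\{0,1\}$. No finite-control check is exact for DLF-realisability of finite-state machines, or even of the pairs $(P_\ast,Q_B)$.*

**Proof:** Suppose one is. By adding idle slots, let all its contexts have $k$ slots. By Lemma 5.5, it fails exactly when $GEN_\ell(B)$ is true. It holds for $B=\emptyset$. So by Lemma 3.3(1), all its inclusions of traces, divergences and infinite traces hold for every $B$.

For an assertion $F\sqsubseteq_{FDI}G$ of the check and a set $W$ of at most $k$ triples, define
$$h_{F,G,W}(B)\iff failures\big(G(Q_{U^3\setminus W})\big)\not\subseteq failures\big(F(Q_B)\big).$$

*Step 1: fixing the right-hand side.* We claim that
$$GEN_\ell(B)\iff\bigvee_{F\sqsubseteq G}\ \bigvee_{|W|\le k}h_{F,G,W}(B\setminus W).\tag{1}$$

Suppose a disjunct holds. By $(\ast)$, every failure of $G(Q_{U^3\setminus W})$ is a failure of $G(Q_{B\setminus W})$. So the check fails for $B\setminus W$. Hence $B\setminus W$ generates $1^\ell$, and so does $B$.

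Conversely, let $GEN_\ell(B)$ be true. Then some assertion is violated by a failure $z$ of $G(Q_B)$, which by Lemma 3.3(2) is witnessed by $k$ failures of $Q_B$. A run of the referee sets the flag to $0$ at most once, since it cannot complete that round. So the $k$ failures rely on the absence from $B$ of a set $W$ of at most $k$ triples. Thus $z$ is a failure of $G(Q_{U^3\setminus W})$. As $B\setminus W=B$, the corresponding disjunct holds.

*Step 2: each $h_{F,G,W}$ is a reachability problem.* Consider pairs $(\kappa,Z)$, where $\kappa$ is a configuration of $\mathrm{Aut}_G(U^3\setminus W)$ and $Z$ is a simple set of non-divergent configurations of $\mathrm{Aut}_F(B)$. The set of these pairs does not depend on $B$. We form a graph on it.

- A pair is *usable* if all $\tau$-transitions from $Z$ end in $Z$.
- There is an edge $(\kappa,Z)\to(\kappa',Z)$ if $\kappa\xrightarrow{\tau}\kappa'$.
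- There is an edge $(\kappa,Z)\to(\kappa',Z')$ if, for some event $x$, we have $\kappa\xrightarrow{x}\kappa'$ and all $x$-transitions from $Z$ end in $Z'$.
- A pair is a *source* if $\kappa$ is initial and $Z$ contains all initial configurations.
- A pair is a *target* if some $X$ is refused by $\kappa$ and by no member of $Z$.

Then $h_{F,G,W}(B)$ holds exactly when a path of usable pairs leads from a source to a target. Given such a path, its first components exhibit a failure $(u,X)$ of $G(Q_{U^3\setminus W})$. Its second components contain all configurations that $\mathrm{Aut}_F(B)$ reaches on the corresponding prefixes of $u$. So $(u,X)$ is not a failure of $F(Q_B)$.

Conversely, let $(u,X)$ witness $h_{F,G,W}(B)$. By the inclusion of divergences, $u$ is not a divergence of the right side. So a path of $\mathrm{Aut}_G(U^3\setminus W)$ with trace $u$ ends in a configuration refusing $X$. At each point of this path, let $u'$ be the unread part of $u$, and let $Z$ contain the configurations of $\mathrm{Aut}_F(B)$ from which $(u',X)$ is not accepted. These sets are simple by Lemma 5.7. The other requirements follow from the definition of acceptance.

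*Step 3: the circuit.* Sources and targets do not depend on $B$. Usability, and the existence of an edge for a given $x$, require certain transitions to be absent. By $(\ast)$, each is a conjunction of at most $2^{O(\ell)}$ disjunctions of at most $k$ inputs. So each has a monotone circuit of depth $O(\ell)$.

By Lemma 5.7, the graph has at most $\nu=2^{\ell^{O(1)}}$ vertices. Repeated squaring of its adjacency matrix decides reachability in monotone depth $O(\log^2\nu)=\ell^{O(1)}$.

Replacing $B$ by $B\setminus W$ only sets some inputs to false, and (1) has at most $2^{O(\ell)}$ disjuncts. After constants are eliminated, we have a monotone circuit of depth $\ell^{O(1)}$ for $GEN_\ell$. For large $\ell$ this contradicts Theorem 5.4. □

For this signature an account can always be improved, although it can never be completed. Call a check *sound* if it holds of all DLF-realisable pairs.

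**Corollary 5.9.** *For the signature of Theorem 5.8, every sound finite-control check can be extended to a sound finite-control check that rejects strictly more finite-state pairs.*

**Proof:** By Theorem 5.8, the check accepts some $(P_\ast,Q_B)$ for which $GEN_\ell(B)$ is true. The first half of the proof of Lemma 5.5 uses only that $(\langle1\rangle,\Sigma)$ is a failure and that certain finitely many pairs are not. So in a DLF-realisable pair, a concrete machine with the former failure has one of the latter. This implication is expressed by contexts as in Theorem 4.3, with the visible stage omitted and each slot run silently along a fixed word. Adding it rejects $(P_\ast,Q_B)$. □

We can now collect the results.

**Theorem 5.10.** *Consider the eight settings obtained by deciding whether (a) the last machine may have anticipated events, (b) DLF is imposed on every step, and (c) the machines may have infinitely many states. Every signature of a setting has an exact finite-control check if and only if at most one of (a), (b), (c) applies.*

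**Proof:** Theorem 4.1 covers the settings with none of them, with (a) alone, and with (c) alone. Theorem 4.3 covers (b) alone. Theorem 5.2 excludes (b) with (c), and Theorem 5.3 excludes (a) with (c). Theorem 5.8 excludes (a) with (b), whether or not (c) applies. □

## 6 Conclusion

We have determined how far the CSP account of [16] can be taken. Its theorem on completed chains is the strongest possible statement about the failures and infinite traces of the two ends. Its treatment of anticipated events is equally sharp for finite-state machines. No check is exact for infinite-state machines with anticipated events. Once deadlock-freedom is imposed, exact finite-control checks survive in general only for completed chains between finite-state machines.

Boiten [3] observed that introducing events as refinements of *skip* conflicts with enabledness conditions, and hence with failures-based refinement. Lemma 2.2(3) has the same origin. Our lower bounds show that the resulting constraint on behaviour escapes a whole class of CSP descriptions.

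On the CSP side, Roscoe [14] showed that very general predicates become refinement checks when contexts may be infinitary, and Lowe [8] studied checks that run several copies of a process. The closest negative result is Murray's [11]: certain liveness predicates cannot be checked in the standard models suited to automatic refinement checking. Our checks observe infinite traces and may assume fairness, and our lower bounds come instead from the bounds on copies and control. The use of products of linear forms in Lemma 5.7 is in the spirit of Lovász's dimension argument for set pairs [7].

Two questions remain. First, DLF has a stronger form, in which each enabled abstract event requires one of its refinements or a new event to be enabled. Our lower bounds carry over, because this form implies DLF and coincides with it for a single step from $P_\ast$. We do not know whether Theorem 4.3 carries over. Second, we have not considered finer CSP models, in which contexts may use priority to observe refusals during a run.

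## References

[1] M. Abadi and L. Lamport. The existence of refinement mappings. *Theoretical Computer Science* 82, 1991.

[2] J.-R. Abrial. *Modeling in Event-B: System and Software Engineering*. Cambridge University Press, 2010.

[3] E. Boiten. Perspicuity and granularity in refinement. *Refine 2011*, EPTCS 55. arXiv:1106.4099.

[4] M. Butler. *A CSP Approach to Action Systems*. DPhil thesis, University of Oxford, 1992.

[5] S. Dunne and S. Conroy. Process refinement in B. *ZB 2005*, LNCS 3455.

[6] M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *STOC 2014*. arXiv:1311.2355.

[7] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, Academic Press, 1977.

[8] G. Lowe. On CSP refinement tests that run multiple copies of a process. *AVoCS 2007*.

[9] N. Lynch and F. Vaandrager. Forward and backward simulations I: Untimed systems. *Information and Computation* 121, 1995.

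[10] C. Morgan. Of wp and CSP. In *Beauty Is Our Business*, Springer, 1990.

[11] T. Murray. On the limits of refinement-testing for model-checking CSP. *Formal Aspects of Computing* 25, 2013.

[12] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.

[13] A. W. Roscoe. *The Theory and Practice of Concurrency*. Prentice Hall, 1998.

[14] A. W. Roscoe. On the expressive power of CSP refinement. *Formal Aspects of Computing* 17, 2005.

[15] A. W. Roscoe. *Understanding Concurrent Systems*. Springer, 2010.

[16] S. Schneider, H. Treharne and H. Wehrheim. A CSP account of Event-B refinement. *Refine 2011*, EPTCS 55. arXiv:1106.4098.

[17] S. Schneider, H. Treharne and H. Wehrheim. The behavioural semantics of Event-B refinement. *Formal Aspects of Computing* 26, 2014.

[18] S. Stock, M. Leuschel and A. Mashkoor. Failure divergence refinement for Event-B. arXiv:2505.19069, 2025.
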